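\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}

\begin{document}

\title[Approximation ratios for hypergraph $p$-Laplacian equations]
{Sharp approximation ratios for hypergraph $p$-Laplacian equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35R02, 65D05, 05C65}
\keywords{Hypergraph, $p$-Laplacian, approximation ratio, lower bound, semi-supervised learning}

\begin{abstract}
Shi and Burger proposed to replace the minimization of the hypergraph $p$-Laplacian energy by a simplified equation, in which a hyperedge acts only through its maximum and its minimum. We determine, for fixed $p>1$, the worst ratio between the energy of the solution and the minimal energy. On weighted hypergraphs with $N$ unlabeled vertices and hyperedges of size at most $r\geq3$, it has the order of the $N$-th $(r-1)$-step Fibonacci number. For unit weights and degrees bounded by a constant $d\geq3$, the order is $N^p$, and the solution and the minimizers can assign opposite classes to all but an arbitrarily small fraction of the vertices. If the coefficients and the exponent of the equation may be adapted to the hypergraph, but not to the label values, the best ratio that can be guaranteed on weighted hypergraphs with at most $n$ vertices has order $n$. The linear lower bound needs only hyperedges of size at most three. If one large hyperedge is allowed, it extends to every monotone scheme built on hyperedge maxima and minima.
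\end{abstract}

\maketitle

\section{Introduction}
A hypergraph records relations among groups of data points, and learning on it means extending a few known labels so that they vary little within each group. Let $H=(V,E,W)$ be a hypergraph with $n$ vertices, $m$ hyperedges and weights $w_e>0$. Labels $y:L\to\mathbb{R}$ are given on a set $L\subset V$, and $N=|V\setminus L|$ vertices are unlabeled. For $u:V\to\mathbb{R}$ and $e\subset V$, write
\[
\ou_e=\max_{x\in e}u(x),\qquad \uu_e=\min_{x\in e}u(x),\qquad \osc_eu=\ou_e-\uu_e .
\]
The regularization of Hein, Setzer, Jost and Rangapuram \cite{hein} is
\begin{equation}\label{FH}
F_H(u)=\sum_{e\in E}w_e(\osc_eu)^p,\qquad p>1,
\end{equation}
and it is minimized under the constraint $u=y$ on $L$. It is an alternative to the clique expansion $F_{CE}$, which sums $w_e|u(x)-u(x')|^p$ over all pairs in each hyperedge (see \cite{zhou}).

The energy \eqref{FH} is not differentiable. Let $\varphi_p(t)=|t|^{p-2}t$, with $\varphi_p(0)=0$. Starting from the subdifferential of $F_H$, Shi and Burger \cite{SB} arrived at an equation of the form
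\begin{equation}\label{G}
\sum_{e\ni x}c_e(x)\,\varphi_q\big(\ou_e+\uu_e-2u(x)\big)=0\quad(x\in V\setminus L),\qquad u=y\text{ on }L.
\end{equation}
Their equation has $q=p$, is posed on a subset of $V$, and has coefficients that depend on the unknown minimizer. As a computable approximation, they proposed the simplified equation
\begin{equation}\label{S}
\sum_{e\ni x}w_e\,\varphi_p\big(\ou_e+\uu_e-2u(x)\big)=0\quad(x\in V\setminus L),\qquad u=y\text{ on }L.
\end{equation}
It is fast and accurate in their experiments. They also gave one small hypergraph on which its solution minimizes $F_H$ and one on which it does not.

Later work has followed two directions. Shi \cite{shi} proved that, for $p=2$ and a suitable range of radii, the solution of \eqref{S} on random $\varepsilon$-ball hypergraphs in $\mathbb{R}^d$, $d\geq2$, converges to the solution of a weighted $(d+4)$-Laplace equation. New algorithms for problems involving the original energy were given in \cite{SLB,yoshida}. The expression $\ou_e+\uu_e-2u(x)$ had appeared earlier in the diffusion with mediators of Chan and Liang \cite{CL}. There the flow received by an intermediate vertex is taken from the extreme vertices, so mass is conserved, and the associated energy is within a factor $2$ of \eqref{FH} with $p=2$. Equation \eqref{S} has no such compensation. We know of no earlier estimate, from above or below, of how well it approximates the minimum of $F_H$.

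Our aim is to settle this question and to find out how much can be gained by a better choice of coefficients in \eqref{G}. The quality of a function $u$ with $u=y$ on $L$ is measured by
\[
\rho(u)=\frac{F_H(u)}{\min\{F_H(v):v=y\text{ on }L\}} .
\]
The rank of $H$ is the largest size of a hyperedge. In rank $r$, the inequalities $F_H\leq F_{CE}\leq\binom r2F_H$ show that the minimizer of the clique expansion has $\rho\leq\binom r2$, however large the hypergraph is.

The simplified equation behaves very differently. Its worst ratio on weighted hypergraphs of rank at most $r\geq3$ is, up to constants depending only on $p$, the Fibonacci-type number $\Phi_N$ defined in \eqref{fib} (Theorems \ref{th:upper} and \ref{th:lower}). It grows like the $N$-th power of the golden ratio in rank three, and like $2^N$ if the rank is unrestricted. The lower bound persists for every other continuous function of $(\ou_e,\uu_e,u(x))$ that gives the $p$-Laplacian on graphs. For unit weights and degrees bounded by a constant $d\geq3$, the worst ratio has order $N^p$ (Theorem \ref{th:unit}).

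We then let the positive coefficients and the exponent $q$ in \eqref{G} depend on $H$ and $L$ in any way, provided that they do not depend on the label values. The best guarantee on weighted hypergraphs now has order exactly $n$ (Theorems \ref{th:tree} and \ref{th:repair}). Thus the exponential loss can be removed, but a linear loss remains, even in rank three. In unbounded rank it remains for all monotone schemes that see hyperedges only through their maxima and minima (Theorem \ref{th:scheme}). If $q=p$ is required, we obtain the optimal order for $p<2$, and the optimal order up to a factor $\log n$ for $p=2$ (Proposition \ref{pr:same}). All of these are worst-case statements, and they do not conflict with the accuracy observed in \cite{SB}.

Section 2 treats the simplified equation. Section 3 contains the lower and upper bounds for general coefficients. Section 4 summarizes the results and the cases that remain open.

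\section{The simplified hypergraph $p$-Laplacian equation}
In what follows $p>1$, the hypergraph is connected, each hyperedge has at least two vertices, and $y$ is not constant. The letter $v$ denotes a minimizer of $F_H$ with $v=y$ on $L$, unless it carries a subscript. Then $F_H(v)>0$ and $\rho(u)=F_H(u)/F_H(v)$. The degree of a vertex is the number of hyperedges containing it.

We use Tarski's theorem \cite{tarski}: an order-preserving map of a complete lattice into itself has a fixed point.

\subsection{Well-posedness}
The following lemma is stated in \cite{SB} for equation \eqref{S}. We prove it because general coefficients are needed. The proof follows the usual argument for the graph $\infty$-Laplacian (see \cite{MOS}). It avoids the inequality $\min u_1-\min u_2\leq\min(u_1-u_2)$, which is used in \cite{SB} and does not hold in general.

\begin{lemma}\label{le:well}
If $q>1$ and all $c_e(x)$ are positive, then \eqref{G} has a unique solution, and $\min y\leq u\leq\max y$.
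\end{lemma}

\begin{proof}
The equation $\sum_{e\ni x}c_e(x)\varphi_q(\ou_e+\uu_e-2t)=0$ has a unique root $t$. It is nondecreasing in each $\ou_e$ and $\uu_e$, and lies between the smallest and the largest of the numbers $(\ou_e+\uu_e)/2$. Tarski's theorem on $[\min y,\max y]^{V\setminus L}$ gives a solution.

Suppose that $u,u'$ are solutions and $c=\max(u-u')>0$. Among the vertices where $u-u'=c$, let $A$ be the set of those where $u$ is largest. Then $A\cap L=\emptyset$. Take $x\in A$. For each $e\ni x$ we have
\[
\max_eu\leq\max_eu'+c,\qquad \min_eu\leq\min_eu'+c .
\]
Comparing the two equations at $x$ shows that all of these are equalities. A maximum point of $u$ in $e$ therefore satisfies $u-u'=c$, and so $\ou_e=u(x)$. No term in the equation for $u$ at $x$ is then positive, so all terms vanish. Hence $u$ and $u'$ are constant on every $e\ni x$, and $e\subset A$. By connectivity $A=V$, a contradiction.
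\end{proof}

\subsection{The upper bound}
For $r\geq3$, define
\begin{equation}\label{fib}
\Phi_j=0\ \ (j<0),\qquad\Phi_0=1,\qquad\Phi_j=\Phi_{j-1}+\dots+\Phi_{j-r+1}\ \ (j\geq1).
\end{equation}
For $r=3$ these are the Fibonacci numbers $1,1,2,3,5,\dots$. We always have $\Phi_j\leq2^j$, and $\Phi_j=2^{j-1}$ for $1\leq j<r$.

Given a solution $u$ of \eqref{S}, let $a_e$ and $b_e$ be a maximum point and a minimum point of $u$ in $e$. Set
\[
J_e=w_e(\osc_eu)^{p-1},\qquad Q_e(x)=w_e\varphi_p\big(\ou_e+\uu_e-2u(x)\big)\quad(x\in e),
\]
and let $Q_e^\pm$ be the positive and negative parts of $Q_e$. At an unlabeled vertex, the equation says that $\sum_{e\ni x}Q_e^+(x)=\sum_{e\ni x}Q_e^-(x)$. Moreover,
\begin{equation}\label{force}
\begin{gathered}
Q_e^+(b_e)=Q_e^-(a_e)=J_e,\qquad |Q_e(x)|\leq J_e,\\
Q_e^-(x)\leq w_e\big(u(x)-u(b_e)\big)^{p-1}.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:upper}
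Let $H$ have rank at most $r\geq3$, and let $u$ solve \eqref{S}. Then
\[
\rho(u)\leq6\Phi_N\qquad\text{and}\qquad\rho(u)\leq\max\Big\{2^p,\frac{12}{p}\Phi_N\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\sigma_e=\osc_ev$ and $\zeta=(v-u)_+$, so that $\zeta=0$ on $L$. Suppose that $Q_e^-(x)>0$. Then $\Delta=u(x)-u(b_e)$ is positive, and Young's inequality gives
\[
(v-u)(x)\leq\zeta(b_e)+\sigma_e-\Delta\leq\zeta(b_e)+\frac{\sigma_e^p}{p\Delta^{p-1}} .
\]
The right-hand side is nonnegative, so it also bounds $\zeta(x)$. By \eqref{force},
\begin{equation}\label{step}
Q_e^-(x)\zeta(x)\leq J_e\zeta(b_e)+\frac1pw_e\sigma_e^p .
\end{equation}

Number the unlabeled vertices so that $u(x_1)\geq\dots\geq u(x_N)$, and define
\[
A_i=\sum_{e:\,b_e=x_i}J_e\zeta(x_i),\qquad I_e=\{i:x_i\in e,\ Q_e^-(x_i)>0\}.
\]
The equation at $x_i$, together with \eqref{force} and \eqref{step}, yields
\begin{equation}\label{Ai}
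A_i\leq\sum_{e\ni x_i}Q_e^+(x_i)\zeta(x_i)=\sum_{e\ni x_i}Q_e^-(x_i)\zeta(x_i)
\leq\sum_{e:\,i\in I_e}\Big(J_e\zeta(b_e)+\frac1pw_e\sigma_e^p\Big).
\end{equation}
Let $S_i=\sum_{j<i}\Phi_j$. This sequence is nondecreasing, and \eqref{fib} gives
\[
S_i=1+S_{i-1}+\dots+S_{i-r+1}\qquad(i\geq1).
\]
Since $Q_e^-(b_e)=0$, the set $I_e$ has at most $r-1$ elements. Thus $\sum_{i\in I_e}S_i\leq S_{N+1}-1$. If $b_e=x_j$, then $I_e\subset\{1,\dots,j-1\}$, and so $\sum_{i\in I_e}S_i\leq S_j-1$. If $b_e\in L$, then $\zeta(b_e)=0$. Multiplying \eqref{Ai} by $S_i$ and summing, we obtain
\[
\sum_iS_iA_i\leq\sum_j(S_j-1)A_j+\frac{S_{N+1}-1}{p}F_H(v).
\]
In other words,
\[
\sum_eJ_e\,(v-u)_+(b_e)=\sum_iA_i\leq\frac{S_{N+1}-1}{p}F_H(v).
\]
The same argument for $-u$ and $-v$ gives the same bound for $\sum_eJ_e(u-v)_+(a_e)$.

Now $\osc_eu\leq\sigma_e+(u-v)_+(a_e)+(v-u)_+(b_e)$. Multiply by $J_e$ and sum over $e$. H\"older's inequality gives $\sum_eJ_e\sigma_e\leq F_H(u)^{1-1/p}F_H(v)^{1/p}$. Hence $\rho=\rho(u)$ satisfies
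\begin{equation}\label{rho}
\rho\leq\rho^{1-1/p}+\frac2p(S_{N+1}-1).
\end{equation}
Summing $\Phi_j-\Phi_{j-1}\geq\Phi_{j-2}$ over $1\leq j\leq N$ shows that $S_{N-1}\leq\Phi_N$, and therefore $S_{N+1}\leq3\Phi_N$. The first assertion follows from \eqref{rho} and $\rho^{1-1/p}\leq(1-1/p)\rho+1/p$. The second follows because $\rho^{1-1/p}\leq\rho/2$ whenever $\rho\geq2^p$.
\end{proof}

\subsection{The lower bound}
The matching example does not depend on how the equation treats intermediate values. Let $f(a,b,t)$ be any continuous function on $\{b\leq t\leq a\}$ such that
\begin{equation}\label{rule}
f(a,b,b)=-f(a,b,a)=(a-b)^{p-1}.
\end{equation}
Condition \eqref{rule} says that
\begin{equation}\label{feq}
\sum_{e\ni x}w_ef\big(\ou_e,\uu_e,u(x)\big)=0\quad(x\in V\setminus L),\qquad u=y\text{ on }L,
\end{equation}
reduces to the usual $p$-Laplace equation on graphs. Equation \eqref{S} is the case $f(a,b,t)=\varphi_p(a+b-2t)$.

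\begin{theorem}\label{th:lower}
For every such $f$, every $r\geq3$ and every $N\geq1$, there is a weighted hypergraph of rank at most $r$, with $N$ unlabeled and two labeled vertices, on which \eqref{feq} has a solution $u$ with
\[
\rho(u)\geq\frac{\Phi_N}{3p}.
\]
\end{theorem}

\begin{proof}
Take vertices $x_0,\dots,x_{N+1}$, labels $y(x_0)=0$ and $y(x_{N+1})=1$, and hyperedges
\[
e_j=\{x_j,\dots,x_{\min(j+r-1,N)}\}\quad(0\leq j<N),\qquad e_N=\{x_N,x_{N+1}\}.
\]
We choose the solution first and the weights afterwards.

Let $\theta=1-1/p$, $\eta\in(0,1)$ and $t_0=0$. Given $t_j<\theta$, continuity of $f$ at $(\theta,t_j,\theta)$ allows us to choose $t_{j+1}\in(t_j,\theta)$ with $t_{j+1}\geq(1-\eta)\theta$ and
\begin{equation}\label{near}
-f(a,t_j,t)\geq(1-\eta)(a-t_j)^{p-1}\qquad\text{whenever }t_{j+1}\leq t\leq a\leq\theta .
\end{equation}
Set $u(x_j)=t_j$ for $j<N$, $u(x_N)=\theta$ and $u(x_{N+1})=1$. Write $\delta_j=\osc_{e_j}u$, and define the weight $w_j$ of $e_j$ recursively by $w_0=\delta_0^{1-p}$ and
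\begin{equation}\label{weights}
w_i\delta_i^{p-1}=-\sum_{j=\max(0,i-r+1)}^{i-1}w_jf\big(\ou_{e_j},t_j,u(x_i)\big)\qquad(1\leq i\leq N).
\end{equation}
The weights are positive by \eqref{near}. The vertex $x_i$ is the minimum point of $e_i$, and its other hyperedges are those in the sum. So \eqref{weights} is exactly equation \eqref{feq} at $x_i$.

By \eqref{near}, \eqref{weights} and induction, $w_i\delta_i^{p-1}\geq(1-\eta)^i\Phi_i$. Since $\delta_N=1/p$, we get
\[
F_H(u)\geq w_N\delta_N^p\geq(1-\eta)^N\Phi_N/p .
\]
The function equal to $0$ at $x_0$ and to $1$ elsewhere has energy $w_0\leq((1-\eta)\theta)^{1-p}$. Therefore
\[
\rho(u)\geq(1-\eta)^{N+p-1}\,\theta^{p-1}\,\Phi_N/p .
\]
As $\theta^{p-1}>\exp(-1)>1/3$, it suffices to take $\eta$ small.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} determine the worst ratio of \eqref{S} within a factor $36$ as soon as $12\Phi_N\geq p2^p$. They also show that, in this range, no other $f$ improves on \eqref{S} by more than that factor.

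\subsection{Unit weights}
The experiments in \cite{SB} use $w_e\equiv1$, and for two classes the prediction is the sign of the function obtained from labels $\pm1$. In this setting the ratio is polynomial when degrees are bounded, but the predictions can still be opposite.

\begin{theorem}\label{th:unit}
Let $w_e\equiv1$, and let $u$ solve \eqref{S}.
\begin{enumerate}
\item If all degrees are at most $d$, then $\rho(u)\leq1+dN(N+1)^{p-1}$.
\item For each $\varepsilon\in(0,1)$ there is $c=c(p,\varepsilon)>0$ with the following property. For all sufficiently large $N$, there is a hypergraph of rank three and maximum degree three, with $N$ unlabeled vertices and two vertices labeled $\pm1$, such that $\rho(u)\geq cN^p$. Moreover, on a set of at least $(1-\varepsilon)N$ vertices, $u\leq-1+\varepsilon$, while every minimizer satisfies $v\geq1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
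(1) Let $\osc_eu>0$. If $a_e$ is unlabeled, then $Q_e(a_e)<0$, so $Q_{e'}(a_e)>0$ for some $e'\ni a_e$. Move to $a_{e'}$ and repeat. The value of $u$ increases strictly, so we reach a labeled vertex $z$. In the same way we descend from $b_e$ to a labeled vertex $z'$. Such monotone paths are familiar from Richman games \cite{richman}.

The hyperedges of the ascent have distinct maxima and satisfy $(\ou_{e'}+\uu_{e'})/2>\ou_e$. Those of the descent have distinct minima and satisfy $(\ou_{e'}+\uu_{e'})/2<\uu_e$. So $z'$ is joined to $z$ through at most $N+1$ distinct hyperedges. By H\"older's inequality,
\[
(\osc_eu)^p\leq\big(v(z)-v(z')\big)^p\leq(N+1)^{p-1}F_H(v).
\]
At most $dN$ hyperedges contain an unlabeled vertex. The others contribute at most $F_H(v)$ in total.

(2) Let $K=2^k$, $s=\lceil(p-1)k\rceil$ and $\lambda=2^{1/(p-1)}$, so that $\lambda^s\geq K$. We build the hypergraph layer by layer with two operations. A \emph{split} gives each vertex of the current layer two children, and joins the three vertices by a hyperedge. A \emph{merge} groups the current layer into pairs, gives each pair one child, and joins the child to its parents by two ordinary edges.

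Let $z_\pm$ carry the labels $\pm1$. From $z_-$ draw a path with $K$ edges, ending at a vertex $o$. From $o$ perform $s$ blocks (split, merge) and then $k$ blocks (split, split, merge). From $z_+$ perform $k$ blocks (split, split, merge). The two last layers have $K$ vertices each, and we join them by a perfect matching. This uses at most $17K+3s\leq18K$ unlabeled vertices if $k$ is large. Choose the largest $k$ with $18K\leq\varepsilon N$, and put the remaining vertices on a pendant path attached at $o$. All degrees are at most three.

We look for a solution that is constant on each layer, increases from $z_-$ to $z_+$, and equals $u(o)$ on the pendant path. Ignoring that path, every unlabeled vertex has one hyperedge on the side of the matching. On the other side it has two hyperedges if it was created by a merge, and one otherwise. It is an extreme point of each of them. Hence \eqref{S} says precisely that, as we move towards the matching, the increment between layers is multiplied by $\lambda$ after each merge and is otherwise unchanged.

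The increments are therefore $\tau$ across the matching, $\tau\lambda^{-j}$ in the $j$-th block counted from the matching, and $\tau\lambda^{-s-k}$ on the path from $z_-$ to $o$. The number $\tau$ is fixed by the condition that the increments sum to $2$. Since $K\lambda^{-s-k}\leq\lambda^{-k}$, we find
\[
\frac{2}{2+6/(\lambda-1)}\leq\tau\leq2,\qquad F_H(u)\geq K\tau^p,\qquad u(o)\leq-1+2\lambda^{-k}.
\]

The function that rises linearly from $-1$ to $1$ between $z_-$ and $o$, and equals $1$ elsewhere, has energy $2^pK^{1-p}$. Thus $\rho(u)\geq(\tau K/2)^p$, where $K>\varepsilon N/36$. Finally, every minimizer $v$ equals $v(o)$ on the pendant path, and $o$ is joined to $z_+$ through $h=2s+6k+1$ distinct hyperedges. Hence
\[
|1-v(o)|\leq h^{1-1/p}F_H(v)^{1/p}\leq2(h/K)^{1-1/p},
\]
which tends to zero as $N\to\infty$.
\end{proof}

\section{Equations with general coefficients}
In Section 2 the equation was fixed before the hypergraph. We now reverse the order. The equation may be designed with full knowledge of $H$ and $L$, and must then work for all label values. Some restriction of this kind is necessary, since the label-dependent coefficients of \cite{SB} are defined from a minimizer.

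\subsection{A lower bound in rank three}

\begin{theorem}\label{th:tree}
For every $K\geq3$ there is a weighted hypergraph of rank three and maximum degree two, with $n=3K-3$ vertices and a fixed labeled set $L$, such that the following holds. For every $q>1$ and all positive coefficients $c_e(x)$, there are labels in $\{0,1\}$ for which the solution of \eqref{G} satisfies
\[
\rho(u)\geq\frac{n}{3\cdot4^p}.
\]
\end{theorem}

\begin{proof}
Take a tree with $K$ leaves whose other $K-2$ nodes have degree three. Its $2K-3$ edges are the unlabeled vertices of $H$. Each internal node gives a hyperedge of weight $K^p$, formed by its three edges. If $x_i$ is the edge at the $i$-th leaf, add a labeled vertex $z_i$ and a hyperedge $e_i=\{x_i,z_i\}$ of weight $1$. The hyperedges now correspond to the nodes of the tree, and each unlabeled vertex lies in exactly two of them.

We may multiply the equation at each vertex by a positive constant. Proceeding outwards from a root of the tree, we can thus arrange that $c_e(x)=\gamma_e^{q-1}$, where $\gamma_e>0$ does not depend on $x$. The equation at the unlabeled vertex $x\in e\cap e'$ becomes
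\begin{equation}\label{two}
\gamma_e\big(\ou_e+\uu_e-2u(x)\big)=\gamma_{e'}\big(2u(x)-\ou_{e'}-\uu_{e'}\big).
\end{equation}
Put $g_e=\gamma_e\osc_eu$. If $x$ is a minimum point of $u$ in $e$ and $g_e>0$, then \eqref{two} gives $g_{e'}\geq g_e$ and $\uu_{e'}<u(x)$.

Choose $j\in\{1,\dots,K\}$ with the largest $\gamma_{e_j}$. Let $y(z_j)=1$, and let all other labels be $0$. We claim that $u(x_j)\geq1/2$. If not, then $g_{e_j}>\gamma_{e_j}/2$. Starting at $x_j$, pass repeatedly to a minimum point of the next hyperedge. The value of $u$ decreases strictly and $g$ does not decrease. The walk ends with a step from some $x_i$ to $z_i$, where $i\neq j$ and $u(x_i)\leq u(x_j)$. This gives the contradiction
\[
\gamma_{e_j}/2<g_{e_i}=\gamma_{e_i}u(x_i)<\gamma_{e_j}/2 .
\]

If $u(x_i)\geq1/4$ for all $i$, the hyperedges $e_i$ with $i\neq j$ contribute at least $(K-1)4^{-p}$ to $F_H(u)$. Otherwise $u$ drops by at least $1/4$ along a path of at most $K$ hyperedges of weight $K^p$. By H\"older's inequality, these contribute at least $K4^{-p}$. The indicator function of $z_j$ has energy $1$, so $\rho(u)\geq(K-1)4^{-p}$ in both cases.
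\end{proof}

If some coefficients vanish, \eqref{G} still has a solution with this bound. Indeed, add $\varepsilon$ to every coefficient, and let $\varepsilon\to0$ along a sequence for which $j$ is fixed and the solutions converge.

\begin{remark}
A polynomial lower bound also holds for unit weights. Take a balanced tree, so that any two vertices $x_i$ are joined through at most $h=O(\log K)$ hyperedges. Replace each $e_i$ by a path with $T=\lceil hK^{1/(p-1)}\rceil$ edges, and give all hyperedges weight $1$. By \eqref{two}, $u$ is monotone and $g$ is constant along each of these paths. The proof of $u(x_j)\geq1/2$ therefore applies with $1/\gamma_{e_i}$ replaced by the sum of $1/\gamma_e$ along the $i$-th path. Now
\[
F_H(v)\leq T^{1-p},\qquad F_H(u)\geq4^{-p}\min\{(K-1)T^{1-p},h^{1-p}\}.
\]
Since $n=O(KT)$, we obtain $\rho(u)\geq(K-1)4^{-p}\geq c_p(n/\log n)^{1-1/p}$.
\end{remark}

\subsection{A lower bound for monotone schemes}
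If one large hyperedge is allowed, the particular form of \eqref{G} plays no role.

\begin{definition}
A \emph{monotone max--min scheme} on $(H,L)$ is a system
\[
u(x)=\Psi_x\big(u(x),(\ou_e,\uu_e)_{e\ni x}\big)\quad(x\in V\setminus L),\qquad u=y\text{ on }L,
\]
for functions $u:V\to[0,1]$. Here each $\Psi_x$ maps a unit cube to $[0,1]$ and is nondecreasing in every argument. It may depend on $H$ and $L$, but not on $y$.
\end{definition}

No continuity, homogeneity or symmetry is assumed. The proof of Lemma \ref{le:well} shows that \eqref{G} is such a scheme when its coefficients are positive.

\begin{theorem}\label{th:scheme}
For every even $n\geq4$ there are a weighted hypergraph with $n$ vertices and a labeled set $L$ on which every monotone max--min scheme has, for some labels in $\{0,1\}$, a solution with $\rho(u)\geq4^{-p}(n-2)$.
\end{theorem}

\begin{proof}
Let $n=2K$. Take a hyperedge $e_0=\{x_1,\dots,x_K\}$ of weight $K-1$, and edges $\{x_i,z_i\}$ of weight $1$, with $L=\{z_1,\dots,z_K\}$. The scheme can be written as
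\[
u(x_i)=G_i\big(\ou_{e_0},\uu_{e_0},u(x_i),y(z_i)\big),
\]
where $G_i$ is nondecreasing in all four arguments.

We first solve an auxiliary system in which every $x_i$ is present with both labels. On the complete lattice $\{(a,b)\in[0,1]^K\times[0,1]^K:b\leq a\}$, the map
\[
a_i\mapsto G_i(\max a,\min b,a_i,1),\qquad b_i\mapsto G_i(\max a,\min b,b_i,0)
\]
is an order-preserving self-map. Let $(a,b)$ be a fixed point. Then $\max a\geq1/2$ or $\min b\leq1/2$. Replacing $u$ by $1-u$ exchanges the two cases and preserves the class of schemes. So we may assume that $a_j=\max a\geq1/2$.

Let $y(z_j)=1$, and let all other labels be $0$. Define $u_0(x_j)=a_j$ and $u_0(x_i)=b_i$ for $i\neq j$. On $e_0$, the maximum of $u_0$ is $\max a$ and its minimum is at least $\min b$. Hence one application of the scheme does not decrease $u_0$. Tarski's theorem on the order interval $[u_0,1]$ gives a solution $u\geq u_0$. In particular $\ou_{e_0}\geq1/2$, and
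\[
F_H(u)\geq(K-1)\big((\ou_{e_0}-\uu_{e_0})^p+\uu_{e_0}^{\,p}\big)\geq(K-1)2^{1-2p}=4^{-p}(n-2).
\]
The indicator function of $z_j$ again has energy $1$.
\end{proof}

\subsection{Attaining the linear bound}
For $e\in E$, let $\ell_e$ be the smallest number such that
\[
\osc_eu\leq\ell_e\,F_H(u)^{1/p}\qquad\text{for all }u:V\to\mathbb{R}.
\]
By connectivity and compactness, $0<\ell_e<\infty$, and equality holds for some nonconstant function. For a graph and $p=2$, $\ell_e^2$ is the effective resistance of $e$.

We need a version of Foster's theorem \cite{foster}. That theorem states that, in a weighted multigraph on $n$ vertices, the products of edge weight and effective resistance sum to at most $n-1$. For graphs and $p\leq2$, the next lemma is due to Kalman and Krauthgamer \cite{KK}, and we use their argument. For $p>2$, we adapt the idea of Alev, Anari, Lau and Oveis Gharan \cite{AALO} that a large resistance forces a sparse level set.

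\begin{lemma}\label{le:foster}
There is a constant $C_p$, depending only on $p$, such that
\[
\sum_{e\in E}w_e\ell_e^p\leq C_p(n-1).
\]
For $p\leq2$ one can take $C_p=1$.
\end{lemma}

\begin{proof}
For each $e$, choose a function $v_e$ and vertices $\xi_e,\xi'_e\in e$ with $v_e(\xi_e)=1$, $v_e(\xi'_e)=0$ and $F_H(v_e)=\ell_e^{-p}$. By truncation we may assume that $0\leq v_e\leq1$. Let $G$ be the multigraph on $V$ with an edge $\{\xi_e,\xi'_e\}$ for each $e\in E$.

If $p\leq2$, give these edges the weights $w_e$. The quadratic energy of $v_e$ on $G$ is at most $F_H(v_e)$. So the effective resistance between $\xi_e$ and $\xi'_e$ is at least $\ell_e^p$, and Foster's theorem applies.

If $p>2$, give the edges the weights $s_e=w_e\ell_e^p$. Let $s(U)$ be the total weight of the edges of $G$ inside $U\subset V$, and put $\beta=(p+1)/(p+2)$.

\emph{Step 1.} We show that there is $B=B(p)\geq2$ such that every $U$ with $|U|\geq2$ has a partition into nonempty sets $S,S'$ whose crossing edges have total weight at most
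\begin{equation}\label{cut}
B\big(1+\min\{s(S),s(S')\}\big)^\beta .
\end{equation}
This is clear if $U$ contains no edge of $G$. Otherwise let $e$ have the largest $\ell_e$ among the edges inside $U$, and let $\psi=v_e|_U$. Then
\begin{equation}\label{small}
\sum_{e'\text{ inside }U}s_{e'}|\psi(\xi_{e'})-\psi(\xi'_{e'})|^p\leq\ell_e^pF_H(v_e)=1 .
\end{equation}
Replacing $\psi$ by $1-\psi$ if necessary, assume that $s(\{\psi<1/2\})\leq s(\{\psi>1/2\})$. Put $U_t=\{\psi\leq t\}$ and $A(t)=1+s(U_t)$. For $0\leq t<1/2$, both $U_t$ and $U\setminus U_t$ are nonempty, and $s(U_t)\leq s(U\setminus U_t)$.

Suppose that all these partitions violate \eqref{cut}, and let $\eta(t)=(BA(t)^\beta/2)^{-1/p}$. By \eqref{small}, the edges on which $\psi$ varies by more than $\eta(t)$ have total weight at most $BA(t)^\beta/2$. The remaining crossing edges lie inside $U_{t+\eta(t)}$. Hence
\[
A\big(t+\eta(t)\big)\geq A(t)+A(t)^\beta\qquad(0\leq t<1/2).
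\]
Let $t_0=0$ and $t_{k+1}=t_k+\eta(t_k)$, as long as $t_k<1/2$. At most $2\cdot2^{j(1-\beta)}$ of these steps start with $2^j\leq A(t_k)<2^{j+1}$, and each has length at most $(2/B)^{1/p}2^{-j\beta/p}$. Since $\beta/p-(1-\beta)=1/(p(p+2))$, the total length of all steps is at most
\[
2(2/B)^{1/p}\sum_{j\geq0}2^{-j/(p(p+2))}.
\]
This is less than $1/2$ if $B$ is large enough. Then the sequence never stops and $A(t_k)\to\infty$, which is impossible.

\emph{Step 2.} Let $\Gamma=2B/(2-2^\beta)$, $g(t)=t+\Gamma t^\beta$ and $C'=\sup_{t\geq0}(\Gamma t^\beta-t)$. We prove by induction on $|U|$ that
\[
g(s(U))\leq(2B+C')(|U|-1).
\]
This is trivial for $|U|=1$. For larger $U$, take the partition of Step 1, with $a=s(S)\leq b=s(S')$ and crossing weight $c\leq B+Ba^\beta$. The function $g$ is subadditive, $g(c)\leq2c+C'$, and $a^\beta+b^\beta-(a+b)^\beta\geq(2-2^\beta)a^\beta$. Therefore
\begin{align*}
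g(a+b+c)&\leq g(a+b)+g(c)\leq g(a)+g(b)-2Ba^\beta+2c+C'\\
&\leq g(a)+g(b)+2B+C',
\end{align*}
which closes the induction. The lemma follows from $s(V)\leq g(s(V))$.
\end{proof}

The simplified equation with a large exponent nearly minimizes a Lipschitz constant, as in Lipschitz learning \cite{kyng}. With the lengths $\ell_e$, this matches the lower bounds.

\begin{theorem}\label{th:repair}
Let $q>1$ be so large that $(6\cdot2^nm)^{p/q}\leq n/(n-1)$, and let $c_e(x)=\ell_e^{-q}$. Then, for every labeled set and all labels, the solution of \eqref{G} satisfies $\rho(u)\leq C_pn$. In particular, $\rho(u)\leq n$ if $p\leq2$.
\end{theorem}

\begin{proof}
Equation \eqref{G} is now the simplified equation with exponent $q$ and weights $\ell_e^{-q}$. Theorem \ref{th:upper} for these data, with $\Phi_N\leq2^n$, gives
\[
\sum_e\Big(\frac{\osc_eu}{\ell_e}\Big)^q\leq6\cdot2^n\sum_e\Big(\frac{\osc_ev}{\ell_e}\Big)^q\leq6\cdot2^nm\,F_H(v)^{q/p}.
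\]
Thus $(\osc_eu)^p\leq\frac{n}{n-1}\ell_e^pF_H(v)$ for every $e$. Multiply by $w_e$, sum over $e$, and apply Lemma \ref{le:foster}.
\end{proof}

\subsection{Keeping the exponent}
In practice one uses $q=p=2$. We finally show that the exponential loss can be removed by changing only the weights. The new weights come from recursive sparsest cuts, a construction analyzed for hierarchical clustering by Dasgupta \cite{dasgupta}. Let
\[
\kappa=\Big(2\sum_{1\leq k\leq n/2}k^{-1/(p-1)}\Big)^{p-1}.
\]

\begin{proposition}\label{pr:same}
There are positive weights $\tilde w_e$, depending only on $H$ and $p$, such that for every labeled set and all labels the solution of \eqref{G} with $q=p$ and $c_e(x)=\tilde w_e$ satisfies $\rho(u)\leq\kappa n+1$. For fixed $p$, this bound is $O(n)$ if $p<2$, $O(n\log n)$ if $p=2$, and $O(n^{p-1})$ if $p>2$.
\end{proposition}

\begin{proof}
For $U\subset V$, let $F_U$ be the part of $F_H$ that comes from hyperedges contained in $U$. For $S\subset U$, let $W_U(S)$ be the total weight of those hyperedges that meet both $S$ and $U\setminus S$. If $|U|\geq2$, choose $S_U$ to minimize $W_U(S)/|S|$ over $1\leq|S|\leq|U|/2$, and call the minimum $h_U$. Starting from $V$, split each set $U$ into $S_U$ and $U\setminus S_U$ until only singletons remain. Let $U(e)$ be the smallest set of this hierarchy containing $e$, and let $d(e)$ be its depth. We take $\tilde w_e=\Lambda^{d(e)}$, where $\Lambda>1$ will be large.

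\emph{Step 1.} Sort the values of $v$ on $U$, and let $g_1,\dots,g_{|U|-1}$ be the consecutive gaps. The oscillation on a hyperedge contained in $U$ is the sum of the gaps that it spans. Hence
\[
F_U(v)\geq h_U\sum_k\min(k,|U|-k)\,g_k^p ,
\]
and H\"older's inequality gives $h_U(\osc_Uv)^p\leq\kappa F_U(v)$. The hyperedges with $U(e)=U$ have total weight $h_U|S_U|$. Also $|S_U|\leq|U|-|U'|$ for either child $U'$ of $U$, so that $\sum_{U\supset e}|S_U|\leq n$ for every $e$. Consequently,
\begin{equation}\label{hier}
\sum_ew_e(\osc_{U(e)}v)^p\leq\kappa\sum_U|S_U|F_U(v)\leq\kappa nF_H(v).
\end{equation}

\emph{Step 2.} Let $Y=\max y-\min y$. We claim that
\begin{equation}\label{local}
\osc_eu\leq\max\big\{\osc_{U(e)}v,\ (2^nm/\Lambda)^{1/(p-1)}Y\big\}.
\end{equation}
Put $U=U(e)$. If the values of $u$ on $e$ lie between two labels in $U$, the first bound holds. Otherwise we may assume, by symmetry, that $\ou_e$ exceeds every label in $U$. This includes the case $U\cap L=\emptyset$. Let $x_1,x_2,\dots$ be the vertices of $U$ at which $u$ exceeds every label in $U$, in decreasing order of $u$. They are unlabeled. Define $Q_{e'}$ with the weights $\tilde w$, and put
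\[
P_i=\sum_{e':\,x_i\in e'\subset U}Q_{e'}^-(x_i).
\]
A hyperedge that meets $U$ without lying in it has depth at most $d(e)-1$. Such hyperedges contribute at most $\varepsilon=m\Lambda^{d(e)-1}Y^{p-1}$ in absolute value to the equation at $x_i$. If $e'\subset U$ and $Q_{e'}^+(x_i)>0$, then $a_{e'}=x_j$ for some $j<i$, and $Q_{e'}^+(x_i)\leq Q_{e'}^-(x_j)$ by \eqref{force}. The equation at $x_i$ thus gives
\[
P_i\leq P_1+\dots+P_{i-1}+\varepsilon ,
\]
so that $P_i\leq2^n\varepsilon$. Since $a_e$ is one of the $x_i$, we have $\Lambda^{d(e)}(\osc_eu)^{p-1}\leq2^n\varepsilon$. This proves \eqref{local}.

By connectivity, $Y^p\leq CF_H(v)$ with $C$ depending only on $H$ and $p$. For large $\Lambda$, the second term in \eqref{local} therefore contributes at most $F_H(v)$ to $F_H(u)$. The first term is controlled by \eqref{hier}.
\end{proof}

\section{Conclusion}
For fixed $p>1$, the worst energy ratio of the simplified hypergraph $p$-Laplacian equation has order $\Phi_N$ on weighted hypergraphs of rank at most $r\geq3$. It has order $N^p$ for unit weights and degrees bounded by a constant $d\geq3$. Adapting the coefficients and the exponent to the hypergraph reduces the weighted ratio to order $n$. No label-independent choice does better, even in rank three, where the clique expansion has ratio at most $3$.

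Two points remain open. Under the restriction $q=p$, we have not determined whether the logarithm at $p=2$ is necessary, and for $p>2$ our bounds leave a gap between $n$ and $n^{p-1}$. In addition, Theorem \ref{th:repair} and Proposition \ref{pr:same} use a large exponent or widely separated weights. They concern the quality of the solution only, and we do not know whether the linear ratio can be attained by an iteration as cheap as that of \cite{SB}.

\end{document}
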